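\documentclass[10pt,twocolumn,conference]{IEEEtran}
\usepackage{amsmath,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}
\newtheorem{prob}{Problem}
\newcommand{\Z}{\mathbb Z}
\DeclareMathOperator{\lcm}{lcm}

\begin{document}

\title{Multi-Phase Wake-Up Scheduling is PSPACE-Complete on Grid Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Battery-powered radios save energy by sleeping most of the time, so neighbors must agree on slots in which both are awake. De Pellegrini, Gomez, Miorandi and Chlamtac formulated this as a periodic scheduling problem, with an energy bound and a delay bound at each node, and related it to integer factorization. We determine the complexity of deciding whether all bounds can be met. If a node may wake up several times per period, the problem is PSPACE-complete. This holds on square grids with all bounds at most $421$, and also on one fixed square grid with bounds written in binary. If every node wakes up once per period, the problem is NP-complete. With binary bounds, this holds on every fixed graph other than a disjoint union of cliques, and hence already for three nodes. All reductions are deterministic and unconditional.
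\end{abstract}

\section{Introduction}

A wireless sensor spends much of its energy listening to an empty channel. Duty cycling limits this waste by switching the radio on in a small fraction of the time slots. The price is delay, because a link can be used only at a {\em rendezvous}, that is, a slot in which both of its ends are awake.

De Pellegrini et al.~\cite{DGMC} capture this trade-off in the {\tt Strong WAKE-UP} problem. Node $i$ chooses a period and a set of active slots within it, called {\em phases}. It may be awake for at most a fraction $1/L_i$ of the time, and it must meet each neighbor at least once every $U_i$ slots. In the {\em strict} version each node has a single phase. The main theorem of~\cite{DGMC} states that the problem is as hard as integer factorization. That paper also describes the two problems as equivalent, and argues that wake-up scheduling lies in NP and is unlikely to be NP-complete.

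Here we ask: {\em is factorization the real obstacle to meeting energy and delay bounds together? Does the problem become easier when the network is fixed, or when the bounds are small?}

We prove the following results on the existence of a schedule:
\begin{itemize}
\item with several phases per node, the problem is PSPACE-complete on square grids, even when either the grid or the largest bound is fixed;
\item on a fixed grid, the number of phases that a node needs can be exponential in the length of the binary input;
\item the strict problem with binary bounds is NP-complete on every fixed graph that is not a disjoint union of cliques, and polynomial on the other graphs;
\item the strict problem is also NP-complete on planar bipartite graphs with all bounds at most $61$.
\end{itemize}

Sec.~\ref{sec:related} discusses earlier work and Sec.~\ref{sec:model} fixes the model. The complexity theorems are in Sec.~\ref{sec:char}, and Sec.~\ref{sec:design} builds the reduction behind the main one. Sec.~\ref{sec:concl} lists open questions. Two proofs that use standard methods are placed in the Appendix.

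\section{Related Work}\label{sec:related}

To our knowledge, the factorization bound of~\cite{DGMC} is the strongest lower bound stated so far for this problem. Lu et al.~\cite{Lu} and Guha et al.~\cite{Guha} prove NP-hardness for sleep schedules that minimize end-to-end latency. There the difficulty is to stagger the phases along routes. The constraints considered here involve single links only.

Factorization also appears in periodic joint replenishment. Schulz and Telha~\cite{ST} show that its two-item case is as hard as factoring. Assuming the Riemann hypothesis, they obtain NP-hardness under randomized reductions, through the problem of finding a divisor in a given interval (see also~\cite{Nevo}). For the strict problem we start instead from the quadratic congruences of Manders and Adleman~\cite{MA}, so that no large primes have to be generated.

Orlin~\cite{Orlin} showed that periodic versions of several NP-complete problems are PSPACE-complete. Ho and Ouaknine~\cite{HO} proved the same for cyclic routing with revisit deadlines, and Fotakis et al.~\cite{Fotakis} recently did so for pinwheel scheduling with binary deadlines. The last work is the closest to ours in method. It also reads a bound on a gap as a bound on the increase of a stored value, and it sums such inequalities to force equalities. It uses a five-cycle gadget, different from ours, to fix a calendar up to reflection. However, pinwheel tasks exclude each other from a slot, whereas wireless nodes gain from sharing one.

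\subsection*{Main contributions}

We raise the lower bound of~\cite{DGMC} to completeness for PSPACE in general, and for NP in the strict case. The main difficulty is that no constraint of the model asks two nodes to be awake at {\em different} times. Lemma~\ref{lem:link} overcomes this with a small network that forces a nonzero offset between two nodes of equal period. From it we obtain both a clock and a planar crossing.

\section{System Model}\label{sec:model}

\begin{table}[t]
\caption{Main symbols}
\centering
\begin{tabular}{|l|l|}
\hline
{\it Symbol} & {\it Meaning}\\
\hline
$G=(V,E)$, $N$ & network, number of nodes\\
$n_i$, $A_i$ & period and phases of node $i$\\
$W_i$ & slots in which node $i$ is awake\\
$L_i$, $U_i$ & energy and delay bounds of node $i$\\
$\delta(X)$ & density of a periodic set $X\subseteq\Z$\\
$[r,s]$ & the integers from $r$ to $s$\\
$M$ & largest value of a simulated counter\\
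\hline
\end{tabular}
\end{table}

We use the model of~\cite{DGMC}. The network is a graph $G=(V,E)$ whose nodes carry positive integers $L_i$ and $U_i$. A {\em schedule} gives each node a period $n_i\ge1$ and phases $A_i\subseteq[0,n_i-1]$. The node is awake on the set $W_i=A_i+n_i\Z$, whose density is $\delta(W_i)=|A_i|/n_i$.

A {\em gap} of a nonempty periodic set $X$ is the difference of two consecutive elements. The average gap is $1/\delta(X)$. We call $X$ a {\em $u$-net} if all its gaps are at most $u$. We often use the fact that a periodic set has no proper periodic subset of the same density.

\begin{defn}
A schedule is {\em tight} if, for all $i\in V$ and $ij\in E$,
\begin{gather}
\delta(W_i)\le 1/L_i,\label{eq:energy}\\
W_i\cap W_j\ \text{is a}\ \min\{U_i,U_j\}\text{-net}.\label{eq:delay}
\end{gather}
It is {\em strictly tight} if moreover $|A_i|=1$ for all $i$.
\end{defn}

\begin{prob}[{\tt WAKE-UP}]
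Decide whether a given network has a tight schedule.
\end{prob}

\begin{prob}[{\tt Strict WAKE-UP}]
Decide whether a given network has a strictly tight schedule.
\end{prob}

These are the decision forms of the two versions of {\tt Strong WAKE-UP}. Their lower bounds also apply to finding a schedule.

\subsection{Key Assumptions}

\begin{itemize}
\item Numbers are written in binary.
\item Hardness refers to deterministic polynomial-time many-one reductions.
\item In~\cite{DGMC} it is assumed that
\begin{equation}\label{eq:standing}
U_i\ge L_j+1\quad\text{for all neighbors } i,j.
\end{equation}
All our hard instances satisfy (\ref{eq:standing}). Our upper bounds do not need it.
\end{itemize}

\section{Characterization of the Wake-Up Problem}\label{sec:char}

We begin with the strict problem, for which we need two known results.

\begin{thm}\label{thm:known}
The following problems are NP-complete.
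\begin{enumerate}
\item[i.] (Manders and Adleman~\cite{MA}) Given positive integers $a,b,c$, decide whether $x^2\equiv a\pmod b$ for some integer $0<x<c$.
\item[ii.] (Kratochv\'il~\cite{Krat}) Given a planar bipartite graph with some vertices precolored, decide whether the precoloring extends to a proper $3$-coloring.
\end{enumerate}
\end{thm}

By the Chinese Remainder theorem, two residue classes modulo $n_i$ and $n_j$ are either disjoint or meet in one class modulo $\lcm(n_i,n_j)$. They meet when both phases are $0$. Hence a strictly tight schedule exists if and only if there are integers with
\begin{equation}\label{eq:lcm}
n_i\ge L_i,\qquad \lcm(n_i,n_j)\le\min\{U_i,U_j\}
\end{equation}
for all nodes $i$ and edges $ij$.

\begin{thm}\label{thm:strict}
{\tt Strict WAKE-UP} is NP-complete. It remains so under either of the following restrictions:
\begin{enumerate}
\item[i.] $G$ is any fixed graph that is not a disjoint union of cliques;
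\item[ii.] $G$ is planar and bipartite, and all bounds are at most $61$.
\end{enumerate}
\end{thm}

\begin{IEEEproof}
The periods in (\ref{eq:lcm}) form a certificate of polynomial length.

i. The graph has an induced path $1,2,3$. Take $a,b,c$ as in Thm.~\ref{thm:known}, where we may assume $c\ge3$. Put
\[
H=c^3+ac,\qquad K=2bH,\qquad Y=2H(K^2-a),
\]
so that $Y-H>K+c$. Give nodes $1,2,3$ the bounds $(L,U)$ equal to
\[
(1,K+c-1),\quad (K+1,Y+H),\quad (Y-H,Y+H),
\]
and give every other node $(1,Y+H)$.

Then (\ref{eq:lcm}) forces $n_2=K+x$ with $0<x<c$. It also forces a multiple of $n_2$, namely $\lcm(n_2,n_3)$, to lie in $[Y-H,Y+H]$. These two conditions are also sufficient: take that multiple as $n_3$, and take $n_i=1$ for $i\ne2,3$.

Fix $0<x<c$ and let $Q=K^2-Kx+x^2-a$. Since $bY=K^3-aK$, we have $n_2Q=bY+x^3-ax$. Thus, for every integer $k$,
\[
b(kn_2-Y)=n_2(bk-Q)+(x^3-ax),
\]
where $|x^3-ax|\le H$. If $b$ divides $Q$, then $k=Q/b$ gives $|kn_2-Y|\le H$. Conversely, $|kn_2-Y|\le H$ gives
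\[
n_2|bk-Q|\le(b+1)H\le K<n_2,
\]
so $bk=Q$. Finally, $b$ divides $K$, so $b$ divides $Q$ exactly when $x^2\equiv a\pmod b$.

ii. Take a precoloring instance without isolated vertices, with sides $V_1,V_2$ and colors $3,4,5$. Give each node of $V_1$ the bounds $(3,20)$ and a new leaf with bounds $(1,5)$. Give each node of $V_2$ the bounds $(12,61)$ and a new leaf with bounds $(60,60)$.

A node of $V_1$ then has a period $n\in\{3,4,5\}$, which we read as its color. A node of $V_2$ has a period $n\in[12,20]$ dividing $60$, and we read $60/n\in\{3,4,5\}$ as its color. Along an original edge, the least common multiple is $60$ if the colors agree and at most $20$ otherwise. To prescribe the period $n$ of a precolored node, reset its energy bound to $n-1$ and attach a leaf with bounds $(n,n)$. As $n\ge3$, the only divisor of $n$ that is at least $n-1$ is $n$. So (\ref{eq:lcm}) is solvable exactly when the precoloring extends.
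\end{IEEEproof}

With several phases, the successive gaps of a node can record a long computation. This leads to our main result. A {\em square grid} is the graph on $[1,k]^2$ in which points at distance $1$ are adjacent.

\begin{thm}\label{thm:main}
{\tt WAKE-UP} is PSPACE-complete. It remains so under either of the following restrictions:
\begin{enumerate}
\item[i.] $G$ is one fixed, sufficiently large square grid;
\item[ii.] $G$ is a square grid and all bounds are at most $421$.
\end{enumerate}
\end{thm}

\begin{IEEEproof}
Membership in PSPACE is proved in the Appendix. Lemmas~\ref{lem:layer}, \ref{lem:network} and~\ref{lem:grid} below turn a system of $d$ counters bounded by $M$, with $m$ rules, into a square grid that has a tight schedule exactly when the system has a cycle. The grid depends only on $d$ and $m$, and its bounds are at most $420M+1$. By Lemma~\ref{lem:counter}, deciding whether there is a cycle is PSPACE-hard both for some fixed $d,m$ and for $M=1$.
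\end{IEEEproof}

Every decision problem that is solvable in polynomial time with a factorization oracle lies in $\mathrm{NP}\cap\mathrm{coNP}$. Hence we obtain the following.

\begin{cor}
Unless $\mathrm{NP}=\mathrm{coNP}$, neither problem reduces in polynomial time to integer factorization. Unless $\mathrm{NP}=\mathrm{PSPACE}$, {\tt WAKE-UP} is not in NP.
\end{cor}

\begin{rem}
Thus the equivalence announced in~\cite{DGMC} fails unless $\mathrm{NP}=\mathrm{coNP}$; only the reduction from factorization is argued there. That argument uses two nodes, and it applies $U_1$ to the period of node $1$ rather than to the rendezvous gaps. Under (\ref{eq:delay}), two-node networks are easy (Lemma~\ref{lem:clique}). Thm.~\ref{thm:strict} shows that three nodes suffice for hardness.
\end{rem}

\section{Reduction Design}\label{sec:design}

\subsection{Counters and Layered Systems}

A {\em counter system} consists of integers $M,d\ge1$ and $m\ge1$ rules. Rule $k$ has nonempty {\em guards} $[\alpha_{ki},\beta_{ki}]\subseteq[0,M]$ for $1\le i\le d$, and a vector $\Delta_k\in[-M,M]^d$. It leads from $y$ to $y+\Delta_k$, provided that each $y_i$ lies in its guard and $y+\Delta_k\in[0,M]^d$. A {\em cycle} is a nonempty sequence of such steps that returns to its starting vector.

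\begin{lem}\label{lem:counter}
Deciding whether a counter system has a cycle is PSPACE-hard (i) for some fixed $d$ and $m$, and (ii) for $M=1$.
\end{lem}

The proof is in the Appendix. Our next step is to express counters by two kinds of constraints that a network can enforce.

\begin{defn}
A {\em layered system} of scale $M$ has finitely many variables. Each variable $v$ has a layer $\ell(v)\in\Z/5\Z$ and a domain, which is an interval within $[0,5M]$. A solution gives $v$ a periodic sequence of values $v(\tau)$ in its domain, indexed by the integers $\tau\equiv\ell(v)\pmod5$. The constraints, which must hold at all such $\tau$, have two forms:
\begin{itemize}
\item an {\em arc} $w\le v+c$, where $\ell(w)=\ell(v)+1$ and $c\in[-10M,10M]$, requires $w(\tau+1)\le v(\tau)+c$;
\item a {\em choice} $w\in\{v,v'\}$, on three distinct variables of one layer such that $v$ and $v'$ have disjoint domains, requires $w(\tau)\in\{v(\tau),v'(\tau)\}$.
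\end{itemize}
The graph that joins each choice to its three variables must be a forest.
\end{defn}

A {\em constant} is a variable whose domain has one element. Each use of a constant below introduces a new variable.

\begin{lem}\label{lem:layer}
From a counter system one can compute in polynomial time a layered system of scale $M$ that has a solution exactly when the counter system has a cycle. Apart from the domains and the numbers $c$, it depends only on $d$ and $m$.
\end{lem}

\begin{IEEEproof}
{\em Selecting a rule.} All variables in this part lie in layer $0$. Let $o_k=0$ for even $k$ and $o_k=3$ for odd $k$. Introduce $b_k\in[o_k,o_k+2]$ for $1\le k\le m$, and constants $b_0=o_0+1$ and $b_{m+1}=o_{m+1}+2$. Write $e_k=b_k-o_k$.

For each $0\le k\le m$, let $\kappa_1<\dots<\kappa_4$ be the elements of $[0,5]\setminus\{o_k+1,o_{k+1}+2\}$. Add new variables $q\in[0,5]$, $q'\in[\kappa_1,\kappa_2]$, $q''\in[\kappa_3,\kappa_4]$ and the choices
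\begin{gather*}
q\in\{b_k,b_{k+1}\},\qquad q\in\{q',q''\},\\
q'\in\{\kappa_1,\kappa_2\},\qquad q''\in\{\kappa_3,\kappa_4\}.
\end{gather*}
They can be satisfied exactly when $(e_k,e_{k+1})\ne(1,2)$. Since $e_0=1$ and $e_{m+1}=2$, at each time some $e_k$ is $0$. Conversely, every pattern $1,\dots,1,0,2,\dots,2$ is allowed.

{\em Applying the rule.} For each counter introduce $y_i,\bar y_i\in[0,M]$ in layer $0$. Consider a rule $k$ and one of these $2d$ variables, $x$. Let $(\alpha,\beta,\Delta)$ be $(\alpha_{ki},\beta_{ki},\Delta_{ki})$ if $x=y_i$, and $(0,M,-\Delta_{ki})$ if $x=\bar y_i$. Add new variables $p\in[0,\beta]$ and $w\in[\alpha,2M]$ in layer $1$, and $r_j\in[0,M]$ in layer $j$ for $j=2,3,4$. Impose
\begin{gather*}
p\le x,\quad w\in\{p,2M\},\quad w\le b_k+(2M-1-o_k),\\
r_2\le w+\Delta,\quad r_3\le r_2,\quad r_4\le r_3,\quad x\le r_4.
\end{gather*}
The choices of the first part form a tree, and those of the second part share no variables with any other choice. So the forest condition holds.

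Take a solution and a time $\tau\equiv0\pmod5$, and pick $k$ with $e_k(\tau)=0$. In the constraints of rule $k$ we have $w<2M$ at time $\tau+1$, hence $w=p$. Therefore
\begin{gather*}
\alpha\le p(\tau+1)\le\min\{\beta,x(\tau)\},\\
x(\tau+5)\le p(\tau+1)+\Delta.
\end{gather*}
Adding these bounds for $y_i$ and $\bar y_i$ shows that $y_i+\bar y_i$ never increases. This sum is periodic, so it is constant. It follows that $p(\tau+1)=x(\tau)$ and $x(\tau+5)=x(\tau)+\Delta$. Thus rule $k$ leads from $y(\tau)$ to $y(\tau+5)$, and the periodic sequence $y$ runs through a cycle.

Conversely, repeat a cycle forever, put $\bar y_i=M-y_i$, and let $e_k=0$ only for the rule in use. For that rule take $p=w=x(\tau)$. For the other rules take $p=0$ and $w=2M$. In both cases take $r_2=r_3=r_4=x(\tau+5)$. Since $M\le2M-1$ and $M\le2M+\Delta$, all constraints hold.
\end{IEEEproof}

\subsection{Basic Gadgets}

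Put
\[
P=420M,\quad D=P/5,\quad g=P/15,\quad B=5M.
\]
Note that $D=3g$ and $D/2>2B$. We use the following nodes:
\begin{center}
\begin{tabular}{|l|c|c|}
\hline
{\it Node} & $L$ & $U$\\
\hline
$p$-beacon, $p\in\{3g,5g,P\}$ & $p$ & $p$\\
register & $P/2$ & $P/2+B$\\
shifter & $P/2$ & $8g$\\
probe, $|c|\le 2B$ & $1$ & $2D+c$\\
hub & as specified & $P+1$\\
\hline
\end{tabular}
\end{center}
A {\em $k$-hub} is a hub with $L=P/k$. Beacons, registers and shifters are called {\em signals}. Every edge of a gadget joins a hub to a signal or a probe, so the delay bound of the edge is that of the signal or probe.

A gadget {\em forces} a property if the property holds in every tight schedule. It {\em allows} given sets at its terminals if they extend to a tight schedule of the gadget. In such extensions, unless we say otherwise, probes are always awake and each hub takes the union of the sets of its adjacent signals.

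A set is {\em exact for} a signal $s$ if it is a $U_s$-net of density $1/L_s$ in which any two consecutive gaps sum to more than $U_s$. We call $s$ exact if $W_s$ is exact for $s$.

\begin{lem}\label{lem:exact}
Let a signal $s$ be adjacent to a hub $h$. In every tight schedule:
\begin{enumerate}
\item[i.] if $s$ is exact, then $W_s\subseteq W_h$;
\item[ii.] if $W_h$ is exact for $s$, then $W_s=W_h$;
\item[iii.] if $s$ is a $p$-beacon, then $W_s$ is a residue class modulo $p$, and so $s$ is exact.
\end{enumerate}
\end{lem}

\begin{IEEEproof}
No proper subset of a set that is exact for $s$ is a $U_s$-net, whereas $W_s\cap W_h$ is one. This proves i. In ii it gives $W_h\subseteq W_s$, and (\ref{eq:energy}) gives equality. In iii, the gaps of $W_s$ are at most $p$ and their average is at least $p$.
\end{IEEEproof}

A {\em tie} between a $p$-beacon $s$ and a $p'$-beacon $s'$, where $p$ divides $p'$, is a hub with $L=p-1$ adjacent to both. It forces $W_{s'}\subseteq W_s$. Indeed, otherwise the two classes are disjoint, and the hub has density at least $1/p+1/P$. This exceeds $1/(p-1)$ because $p(p-1)>P$. A tie allows any two nested classes.

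To {\em anchor} a register at a $P$-beacon, we join both to a new $2$-hub.

\begin{lem}\label{lem:anchor}
Anchoring a register $v$ at a $P$-beacon of phase $\varphi$ forces
\begin{equation}\label{eq:train}
W_v=\{\varphi+tP,\ \varphi+tP+P/2+x_t : t\in\Z\}
\end{equation}
for a periodic sequence $x_t\in[-B,B]$. Every such set is allowed, and is exact for $v$.
\end{lem}

\begin{IEEEproof}
The set of the hub contains $\varphi+P\Z$ and is a $(P/2+B)$-net. So it has a further point between any two consecutive points of $\varphi+P\Z$. By (\ref{eq:energy}) it has exactly one, and hence it has the form (\ref{eq:train}). Two consecutive gaps of such a set sum to at least $P-2B>P/2+B$, so the set is exact for $v$. Now apply Lemma~\ref{lem:exact}.ii. For the converse, give the hub the set $W_v$.
\end{IEEEproof}

We call $\varphi$ the {\em anchor} of the set (\ref{eq:train}), and also of the class $\varphi+P\Z$.

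The next gadget drives two beacons apart. A {\em link} between $P$-beacons $a$ and $b$ has a $3g$-beacon $T$, a $5g$-beacon $R$ and a shifter $z$, together with
\begin{itemize}
\item ties between $a$ and $T$, $b$ and $T$, and $a$ and $R$;
\item a $7$-hub $h$ adjacent to $T$, $R$ and $z$;
\item a $2$-hub adjacent to $z$ and $b$.
\end{itemize}
Its graph is a subdivision of the cycle $a,T,b,z,h,R$ with the chord $Th$. It can therefore be drawn in a disc with $a$ and $b$ on the boundary.

\begin{lem}\label{lem:link}
A link forces the phases of $a$ and $b$ to differ by $\pm D$ modulo $P$. It allows every such pair of phases.
\end{lem}

\begin{IEEEproof}
Translate time so that $W_a=P\Z$, and measure it in units of $g$. The ties give $W_T=3\Z$ and $W_R=5\Z$. Their union uses up the energy bound of $h$, so
\[
W_h=\{0,3,5,6,9,10,12\}+15\Z .
\]
The set $X=W_z\cap W_h$ has integer gaps of size at most $8$. Their average is at least $15/2$, by (\ref{eq:energy}) at $z$.

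Modulo $15$, a gap of $8$ between points of $W_h$ can only lead from $10$ to $3$ or from $12$ to $5$. In particular, it is never followed by another gap of $8$. So any two consecutive gaps of $X$ sum to at most $15$, and the average forces equality. Hence
\[
X=\{3,10\}+15\Z\quad\text{or}\quad X=\{5,12\}+15\Z .
\]
By (\ref{eq:energy}) we have $W_z=X$, so $z$ is exact. The set of the $2$-hub then equals $X$, and it contains $W_b$. As $W_b\subseteq3\Z$, the phase of $b$ is $3$ or $12$. In the original units this is $\pm D$.

For the converse, use the sets displayed above.
\end{IEEEproof}

\subsection{Simulation by a Network}

\begin{lem}\label{lem:network}
From a layered system of scale $M$ one can compute in polynomial time a network $\mathcal N$ that has a tight schedule exactly when the system has a solution. The graph of $\mathcal N$ does not depend on $M$, the domains or the numbers $c$.
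\end{lem}

\begin{IEEEproof}
For each variable $v$ with domain $[\alpha,\beta]$, first add variables $v^-$ and $v^+$ in the preceding and following layers, with the arcs
\[
v\le v^-+(\beta-B),\qquad v^+\le v-(\alpha+B).
\]
Let all variables now range over $[-B,B]$. The new arcs force $v\in[\alpha,\beta]$, and for such $v$ they hold with $v^-=B$ and $v^+=-B$. All arcs have $|c|\le2B$.

The network $\mathcal N$ consists of:
\begin{itemize}
\item a {\em clock} of five $P$-beacons $C_j$, $j\in\Z/5\Z$, with a link between each $C_j$ and $C_{j+1}$;
\item for each variable $v$, a register $v$ anchored at $C_{2\ell(v)}$;
\item for each arc $w\le v+c$, a hub adjacent to $v$, $w$ and a new probe with $U=2D+c$; it is a $4$-hub if $c\ge0$ and a $5$-hub if $c<0$;
\item for each choice $w\in\{v,v'\}$, a $3$-hub adjacent to $v$, $v'$ and $w$.
\end{itemize}

Consider a tight schedule. The five differences $\pm D$ around the clock sum to a multiple of $5D$. Five signs have an odd sum, so they must all agree. Translating and reversing time preserve tightness, so we may assume
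\begin{equation}\label{eq:clock}
W_{C_j}=jD+P\Z .
\end{equation}
By Lemma~\ref{lem:anchor}, there are periodic sequences $\xi_v(\sigma)\in[-B,B]$ with
\[
W_v=\{\sigma D,\ \sigma D+P/2+\xi_v(\sigma):\sigma\in 2\ell(v)+5\Z\}.
\]

For an arc $w\le v+c$, the set of the hub contains $W_v\cup W_w$. Let $\sigma\equiv2\ell(v)\pmod 5$. From $\sigma D$ to $(\sigma+5)D$, the successive gaps of this union are
\begin{gather*}
2D,\qquad D/2+\xi_v(\sigma),\\
2D+\xi_w(\sigma+2)-\xi_v(\sigma),\qquad D/2-\xi_w(\sigma+2).
\end{gather*}
The probe forces the set of the hub to be a $(2D+c)$-net. If $c\ge0$, the energy bound leaves no room for further points. If $c<0$, every gap of the first kind needs a further point, and these points use up the energy bound. In both cases the third gap is not subdivided. Hence
\[
\xi_w(\sigma+2)\le\xi_v(\sigma)+c .
\]
In particular, all original variables respect their domains.

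For a choice $w\in\{v,v'\}$, the domains give $\xi_v(\sigma)\ne\xi_{v'}(\sigma)$ for every $\sigma$. So $W_v\cup W_{v'}$ has density $3/P$ and is the whole set of the hub. That set contains $W_w$, which gives $\xi_w(\sigma)\in\{\xi_v(\sigma),\xi_{v'}(\sigma)\}$. Thus $v(\tau)=\xi_v(2\tau)$ is a solution.

Conversely, given a solution, use (\ref{eq:clock}) and put
\[
\xi_v(2\tau)=\xi_v(2\tau+5)=v(\tau)
\]
for $\tau\equiv\ell(v)\pmod5$. This defines each $\xi_v(\sigma)$ exactly once. Each choice hub then has density $3/P$. To the hub of an arc with $c<0$, add the points $(\sigma+1)D$. In every arc hub, the third gap is at most $2D+c$ by the arc. Every other gap is at most $D$, or equals $2D$ with $c\ge0$. Lemmas~\ref{lem:anchor} and~\ref{lem:link} complete the schedule.
\end{IEEEproof}

\subsection{Layout on a Grid}

A {\em copy} of a signal is a node with the same bounds. A {\em wire} between two copies is a tie if they are beacons, and otherwise a $2$-hub adjacent to both. By Lemma~\ref{lem:exact}, if one end of a wire is exact, then both ends have the same set. A wire allows any common exact set.

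Let each of $s,s'$ be a register or a $P$-beacon. A {\em separator} between them is built as follows. Anchor each of the two that is a register at a new $P$-beacon; a beacon stands for itself. Then join the two beacons by three links in series. The possible phase differences are $\pm D$ and $\pm3D$, which are all the nonzero multiples of $D$ modulo $P$.

So a separator forces $s$ and $s'$ to be exact, with anchors that differ by a nonzero multiple of $D$ modulo $P$. It allows every pair of sets with such anchors. Moreover, $W_s$ and $W_{s'}$ are disjoint. Indeed, a set with anchor $\varphi$ lies within distance $B$ of $\varphi+(P/2)\Z$, while each of $D,\dots,4D$ is at distance at least $D/2>2B$ from $(P/2)\Z$.

A {\em crossing} has four terminals $s_1,\dots,s_4$, each a register or a $P$-beacon, where $s_3$ is a copy of $s_1$ and $s_4$ is a copy of $s_2$. Cyclically consecutive terminals are joined by separators. All four are adjacent to a $(k_1+k_2)$-hub, where $k_i=P/L_{s_i}\in\{1,2\}$. This is a wheel whose rim edges are replaced by separators, so it can be drawn in a disc with the terminals in order on the boundary.

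\begin{lem}\label{lem:cross}
A crossing forces $W_{s_1}=W_{s_3}$ and $W_{s_2}=W_{s_4}$. It allows any two such sets whose anchors differ by a nonzero multiple of $D$ modulo $P$.
\end{lem}

\begin{IEEEproof}
Two consecutive terminals are exact and have disjoint sets, of total density $(k_1+k_2)/P$. These sets therefore partition the set of the hub. So $W_{s_1}$ and $W_{s_3}$ are both the complement of $W_{s_2}$ in that set, and likewise for the other pair. The converse follows from the properties of separators.
\end{IEEEproof}

We use two results on graph drawing.
\begin{itemize}
\item A planar graph on $n$ vertices can be drawn without crossings, in polynomial time, with its vertices at any prescribed distinct points and its edges polygonal curves with $O(n)$ bends~\cite{PW}.
\item A planar graph of maximum degree $4$ can be drawn, in polynomial time, in a grid of polynomial size, with its vertices at grid points and its edges internally disjoint grid paths~\cite{Valiant,TT}.
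\end{itemize}

\begin{lem}\label{lem:grid}
From $\mathcal N$ one can compute in polynomial time bounds on a square grid that has a tight schedule exactly when $\mathcal N$ has one. The bounds satisfy (\ref{eq:standing}) and are at most $P+1$. The grid does not depend on $M$, the domains or the numbers $c$.
\end{lem}

\begin{IEEEproof}
{\em Removing crossings.} Set the probes aside, and shrink the interior of each of the five links to one vertex. Every edge now has exactly one end that is a register or a clock beacon. Give the edge color $j$ if this end is $C_j$ or is anchored at $C_j$.

After deleting $C_j$, the edges of color $j$ form a forest: they give the choice graph of one layer, with leaves attached. A forest plus one vertex is planar. Fix positions for all vertices, and draw each color on these positions without crossings~\cite{PW}. After a small perturbation, edges meet only at common ends and in polynomially many simple crossings. Two edges that cross have different colors.

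Replace each crossing point by a crossing gadget whose terminals are copies of the signal ends of the two edges. This cuts the edges into pieces. A piece between two copies becomes a wire, and a piece ending at a hub remains an edge. Restore each link in a small disc, with new copies as its terminals, wired along the two incoming pieces. Restore the probes as leaves.

The result is planar, and its hubs have degree at most $4$. Replace each signal of larger degree by a path of copies joined by wires, with one copy for each incident edge, taken in cyclic order. The network is now planar and has maximum degree at most $4$.

{\em Embedding.} Draw this network in a grid~\cite{Valiant,TT} and magnify the drawing by $8$. The drawing is then an induced subgraph of the grid, and all its paths have even length. Next move each signal and each probe one step to the right. In coordinates centered at its old position, it goes to $(1,0)$. Horizontal paths gain or lose one step. A path leaving through $(0,\pm1),(0,\pm2)$ now leaves through $(1,\pm1),(1,\pm2),(0,\pm2)$. The drawing is still induced, and all its paths have odd length.

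Fill each path from a signal to a hub alternately with wire hubs and copies of that signal. Put each probe on the point of its path next to its hub. All unused points of an enclosing square become {\em idle} nodes, with $L=1$ and $U=P+1$.

{\em Equivalence.} Take a tight schedule of $\mathcal N$, normalized as in (\ref{eq:clock}). Give every copy the set of its original. Edges that cross have different colors, so Lemma~\ref{lem:cross} extends the schedule to the crossings. Keep the idle nodes always awake. Their edges satisfy (\ref{eq:delay}), since the set of every other node $i$ is already a $U_i$-net and $U_i\le P+1$.

Conversely, take a tight schedule of the grid, and group together the copies that are connected by wires. Beacons are exact, so the beacons in a group have the same set. Each group of shifters has a member adjacent to its $7$-hub, and this member is exact by the proof of Lemma~\ref{lem:link}. Each group of registers has a member that is anchored, either within a separator or, if the group meets no crossing, as in $\mathcal N$. This member is exact by Lemma~\ref{lem:anchor}. Hence all members of any group have the same set, and Lemma~\ref{lem:cross} applies to each crossing. It follows that all copies of each signal of $\mathcal N$ have the same set. Together with the sets of the original hubs and probes, this is a tight schedule of $\mathcal N$.

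{\em Bounds.} All bounds are integers, because $420$ is divisible by $2,3,4,5,7$ and $15$. Hubs and idle nodes have $U=P+1$, which exceeds every $L$. Also, every $U$ exceeds the value $L=1$ of an idle node. It remains to compare the $L$ of a hub with the $U$ of its signals and probes. A tie has $L=p-1<p$, and a $7$-hub has $L<3g$. Every other hub has $L\le P/2$, and its signals have $U>P/2$. The hub of a probe has $L\le P/4<2D-2B$. This proves (\ref{eq:standing}).
\end{IEEEproof}

\subsection{Example}

Take one counter and two rules: add $1$, or subtract $M$ when the value is $M$. Every cycle visits all of $[0,M]$. By the proofs above, in any tight schedule of the resulting grid, a copy of the register $y_1$ has all the gaps $P/2,\dots,P/2+M$. A set $A+n\Z$ has at most $|A|$ distinct gaps. This gives an unconditional bound.

\begin{cor}
There is a fixed square grid with the following property. For every $M\ge1$ it can be given bounds of at most $420M+1$ such that a tight schedule exists, but every tight schedule has a node with more than $M$ phases.
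\end{cor}

So a list of phases is not, in general, a certificate of polynomial length. This is why the argument for membership in NP in~\cite{DGMC} does not extend from the strict problem to the general one.

\subsection{Particular Cases}

The graphs excluded from Thm.~\ref{thm:strict}.i are easy for both problems.

\begin{lem}\label{lem:clique}
On a disjoint union of cliques, a tight schedule exists if and only if $\max L_i\le\min U_i$ within each clique of at least two nodes. In that case a strictly tight schedule exists.
\end{lem}

\begin{IEEEproof}
Let $u=\min U_i$ in such a clique. Each of its nodes lies on an edge with delay bound $u$. So $\delta(W_i)\ge1/u$, which requires $L_i\le u$. If this holds, take $W_i=u\Z$ throughout the clique. An isolated node takes $W_i=L_i\Z$.
\end{IEEEproof}

\section{Conclusions}\label{sec:concl}

Deciding whether per-node energy and delay bounds can be met is NP-complete with one phase per node, and PSPACE-complete with arbitrarily many. In the second case the difficulty persists on square grids when either the network or the range of the bounds is fixed. Fixing both leaves only finitely many instances.

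Our fixed grid is large, and the clock relies on cycles in the network. We do not know the complexity of {\tt WAKE-UP} with several phases on trees, or the smallest graph on which it is PSPACE-complete. The PSPACE reduction also uses most energy bounds with no slack. It therefore leaves open how hard the problem is when each node may exceed its duty cycle by a small constant factor.

\appendix

\subsection{Proof of Membership in Thm.~\ref{thm:main}}

We combine cycles by linear programming, as in~\cite{KS}. Isolated nodes may be discarded. For an edge $e=ij$ let $u_e=\min\{U_i,U_j\}$. A {\em state} lists, for each edge, the time $a_e\in[0,u_e-1]$ since its last rendezvous. There are $Q=\prod_e u_e$ states.

For each set $S\subseteq V$ of awake nodes there is a transition that resets $a_e$ to $0$ when $e\subseteq S$ and increases it by $1$ otherwise, provided that the result is a state. The weight of this transition is the vector whose $i$-th entry is $L_i-1$ for $i\in S$ and $-1$ otherwise. A tight schedule exists if and only if there is a nonempty closed walk whose total weight is at most $0$ in every coordinate.

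Split such a walk into simple cycles. Select at least one and at most $Q$ of them whose union is connected and contains every visited state. Let $w_0$ be their total weight, and let $w_1,\dots,w_r$ be the weights of the other cycles. The system
\[
w_0+\sum_{j=1}^r\lambda_jw_j\le0,\qquad\lambda_j\ge0,
\]
is solved by $\lambda_j=1$. It has $N$ rows, and its entries are integers of absolute value at most $F=Q^2\max L_i$.

Add slack variables and take a basic feasible solution. At most $N$ of its $\lambda_j$ are nonzero. By Cramer's rule there is an integer $\kappa\ge1$ such that $\kappa$ and all $\kappa\lambda_j$ are integers of size at most $N!F^N$. Take $\kappa$ copies of each selected cycle and $\kappa\lambda_j$ copies of the $j$-th other cycle. They form a connected Eulerian multigraph. Its Euler tour has weight at most $0$ and length at most $(Q+N)Q\,N!F^N$.

This length has polynomially many bits. A nondeterministic machine can therefore guess the walk step by step in polynomial space. It stores the first state, the current state, the length and the accumulated weight. The claim follows from $\mathrm{NPSPACE}=\mathrm{PSPACE}$~\cite{Savitch}. \hfill$\blacksquare$

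\subsection{Proof of Lemma~\ref{lem:counter}}

Fix a deterministic one-tape Turing machine that decides a PSPACE-complete language in polynomial space. On a given input it uses at most $s$ cells and $2^{O(s)}$ steps, where $s$ is polynomial in the input length. We first build {\em working rules}, a flag counter $f$ and a start vector $y^0$ with $f=0$, such that:
\begin{enumerate}
\item[(a)] every working rule requires $f=0$ and adds $0$ or $1$ to $f$;
\item[(b)] the working rules lead from $y^0$ to a vector with $f=1$ exactly when the machine accepts;
\item[(c)] the working rules alone have no cycle.
\end{enumerate}

For (i), use the classical simulation of the machine by a fixed deterministic program of increments, decrements and zero tests~\cite{FMR}. Two counters hold the two halves of the tape as numerals in a fixed base. A third is used to multiply and divide by that base. The input enters only through the initial values. All values, and the number of steps, are at most a computable bound $M=2^{O(s)}$. One more counter holds the number of the current instruction. Each instruction becomes at most two rules, with guards $[0,0]$ and $[1,M]$ for a zero test. Acceptance sets $f$ to $1$. Every rule also adds $1$ to a timer counter that starts at $0$, which gives (c). The numbers of counters and rules do not depend on the input.

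For (ii), use the usual Petri net encoding~\cite{JLL}. There is a $0$--$1$ counter for each pair (cell, symbol) and for each pair (head position, state). For each cell and instruction, a rule tests that the two relevant counters equal $1$ and updates the encoding. Acceptance sets $f$ to $1$. The timer now consists of $q=O(s)$ bits, initially $0$, where $2^q$ exceeds the running time. Replace each rule by $q$ variants. The $j$-th variant also requires the lowest $j$ bits of the timer to read $01\cdots1$, and turns them into $10\cdots0$. Every step increases the timer, which gives (c).

In both cases, add for each counter other than $f$ a {\em clearing rule}, which requires $f=1$ and subtracts $1$ from that counter. Add also a {\em restart rule}, which applies only when $f=1$ and all other counters are $0$, and which leads to $y^0$.

If the machine accepts, then working, clearing and restarting give a cycle. Conversely, along a cycle without a restart, $f$ never decreases and is therefore constant. Such a cycle would use only working rules or only clearing rules, and both cases are impossible. So every cycle contains a restart. It passes through $y^0$ and then reaches $f=1$ by working rules, so the machine accepts by (b). \hfill$\blacksquare$

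\end{document}
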